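\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{result}{\bf Result}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\NN{\mathbb{N}_0}
\def\KK{\mathbb{K}}
\def\EE{\mathcal{E}}
\def\FF{\mathcal{F}}
\def\re{\operatorname{Re}}
\def\sumin{\sum_{i=1}^n}
\def\sumjm{\sum_{j=1}^m}

\title[A sum form equation on two Gibbs curves]{A sum form functional equation on two Gibbs curves and the entropies it characterizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the measurable solutions of the functional equation
\[
\sumin\sumjm f_{ij}\big(p_i(s)q_j(t)\big)=\sum_{r=1}^N g_r(s)h_r(t),
\]
where $(p_i(s))$ and $(q_j(t))$ are the Gibbs distributions of two fixed systems with $n\ge2$ and $m\ge2$ distinct real energy levels, and the inverse temperatures $s,t$ vary independently in open intervals. On the interior of the range of its argument, each $f_{ij}$ is shown to be a linear combination of functions $z^\alpha(\log z)^l$. We then find all measurable sum form entropies that are additive or pseudo-additive on these distributions at all positive temperatures. For nondegenerate ground states, the nonconstant ones are the Shannon entropy (up to constants) and the entropies of degree $\alpha$, except when both systems have just two states. The structure theorem also holds on pairs of algebraic curves subject to two independence conditions. The dilogarithm shows that it fails on some algebraic curves.
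\end{abstract}

\maketitle

\section{Introduction}

For $n\ge2$, write $\Gamma_n^0$ for the set of probability distributions with $n$ positive components. Put $\NN=\{0,1,2,\ldots\}$, and let $\EE$ be the complex vector space spanned by the functions
\[
z^\alpha(\log z)^l\qquad(z>0;\ \alpha\in\CC,\ l\in\NN).
\]
Measurability is meant in the sense of Lebesgue.

The entropy $\sum h(p_i)$ is additive ($\lambda=0$) or pseudo-additive ($\lambda\ne0$) when
\begin{equation}\label{BN}
\sumin\sumjm h(p_iq_j)=\sumin h(p_i)+\sumjm h(q_j)+\lambda\sumin h(p_i)\sumjm h(q_j)
\end{equation}
(see \cite{CM,BeN}). The solution $h(z)=cz\log z$, for $\lambda=0$, gives the Shannon entropy. The solution $h(z)=(z^\alpha-z)/\lambda$ gives the entropy of degree $\alpha$ (see \cite{HC}), also named after Tsallis. Much of the theory, surveyed in \cite{GM}, asks how little has to be assumed in order to single out these solutions. Losonczi and Maksa \cite{LM} solved \eqref{BN}, with $\lambda\neq0$, for one fixed pair $n,m\ge3$. For such a pair, Losonczi \cite{L85} found the measurable solutions of
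\begin{equation}\label{Los}
\sumin\sumjm f_{ij}(p_iq_j)=\sumin h_i(p_i)+\sumjm k_j(q_j)+\lambda\sumin h_i(p_i)\sumjm k_j(q_j),
\end{equation}
and Nath and Singh \cite{NS} found all solutions with $f_{ij}=h_i=h$ on the closed simplices.

In these results the distributions range over whole simplices. A system in thermal equilibrium, however, has only one free parameter. Our aim is to show that one parameter for each factor is enough, whatever the two finite systems are.

Fix $n,m\ge2$, real \emph{energies} $0=a_1<\dots<a_n$ and $0=b_1<\dots<b_m$, and positive \emph{weights} $d_i$, $d'_j$ with $d_1=d'_1=1$. Put $D=\sum d_i$, $D'=\sum d'_j$ and
\begin{equation}\label{Gibbs}
\begin{aligned}
p_i(s)&=e^{-a_is}/A(s),& A(s)&=\textstyle\sum_i d_ie^{-a_is},\\
q_j(t)&=e^{-b_jt}/B(t),& B(t)&=\textstyle\sum_j d'_je^{-b_jt}.
\end{aligned}
\end{equation}
We call $P=(p_i)$ and $Q=(q_j)$ \emph{Gibbs curves}. The weights stand for the multiplicities of the levels. If they all equal $1$, the curves lie in $\Gamma_n^0$ and $\Gamma_m^0$. The curve $P$ is \emph{binary} if $n=2$ and $d_2=1$, and likewise for $Q$. For $h:(0,1)\to\RR$, the entropy of the product distribution is
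\[
K_h(s,t)=\sumin\sumjm d_id'_j\,h\big(p_i(s)q_j(t)\big).
\]
For $K_h$, the condition $d_1=d_1'=1$ is only a normalization. It is reached by dividing the weights by $d_1$, $d'_1$ and passing to the function $d_1d_1'h(z/(d_1d_1'))$.

On the curves \eqref{Gibbs}, the equation of Nath and Singh reads
\begin{equation}\label{main}
K_h=\sumin d_ih(p_i)+\sumjm d'_jk_j(q_j)+\lambda\sumin d_ih(p_i)\sumjm d'_jk_j(q_j).
\end{equation}
It is a special case of
\begin{equation}\label{GH}
K_h(s,t)=G(s)+H(t)+\lambda\,G(s)H(t)
\end{equation}
with unknown $G$ and $H$. Both \eqref{GH} and the restriction of \eqref{Los} to two curves are in turn special cases of
\begin{equation}\label{FR}
\sumin\sumjm f_{ij}\big(p_i(s)q_j(t)\big)=\sum_{r=1}^N g_r(s)h_r(t),
\end{equation}
which also covers every polynomial composition law. Some restriction on the law is necessary: if the entropies of the two factors are strictly monotone in $s$ and $t$, then $K_h$ is trivially a function of them.

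Theorem 1 shows that the measurable solutions $f_{ij}$ of \eqref{FR} on any two arcs of Gibbs curves belong to $\EE$. Theorem 2 proves the same for algebraic curves under two independence conditions. To pass from \eqref{FR} to \eqref{GH}, we study in Theorem 3 the solutions $\varphi\in\EE$ of
\begin{equation}\label{ker}
\sumin d_i\,\varphi\big(p_i(s)\big)=0.
\end{equation}
Theorems 4 and 5 list all measurable $h$ that satisfy \eqref{GH} or \eqref{main} for all $s,t>0$. In particular, \emph{a measurable $h$ which satisfies \eqref{BN} at all positive temperatures on a single pair of Gibbs curves in $\Gamma_n^0$ and $\Gamma_m^0$ satisfies it on all of $\Gamma_n^0\times\Gamma_m^0$.}

The methods of \cite{L85,LM,NS} start from the fact that, on a simplex with $m\ge3$, the equation $\sum\psi_j(q_j)=0$ reduces to Cauchy's equation. This fails on a Gibbs curve, where $\psi_2,\ldots,\psi_m$ can be prescribed freely. Instead, we continue the equation to a complex zero of the partition function $A$.

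For the structure of solutions on whole simplices, see also \cite{L97}. Two binary curves amount to the case $n=m=2$ of the simplex, which was studied by Dar\'oczy and J\'arai \cite{DJ} and by Losonczi \cite{L94}. We claim no priority for the polynomial solutions of that case; our point is that they occur for no other pair of systems. General composition laws on simplices are treated in \cite{ET}, and \cite{UR} works with uniform refinements in place of arbitrary products. In Lemma 1 we combine standard regularity arguments (see \cite{J}) with Abel's elimination method \cite{A}. Pirio \cite{P} used this method, together with analytic continuation, for equations $\sum f_k(u_k)=0$ with rational $u_k$, and Theorem 2 is in the same spirit. For recent work on such equations, which have no unknown products on the right, see \cite{FP}.

\section{Some preliminary results}

Let $\KK$ be the field of meromorphic germs at $x=0$. A \emph{holonomic germ} at $0$ is a holomorphic function on the universal cover of a small punctured disc that satisfies a nonzero homogeneous linear differential equation over $\KK$. It is \emph{regular} if it is a finite sum of terms $x^\alpha(\log x)^l\phi(x)$ with $\phi\in\KK$. At $z=\infty$ we use the variable $1/z$. Both properties are unaffected by a holomorphic substitution $x\mapsto\gamma x^\nu(1+\cdots)$ with $\gamma\ne0$, $\nu\ge1$. A primitive of a regular germ is regular.

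\begin{result}[{\cite[Chapters 3 and 5]{PS}}]
Every finite-dimensional differential module over $\KK$ has a finite set of \emph{exponential factors}, which are polynomials without constant term in a root of $1/x$. The factors of a subquotient of a direct sum occur among those of the summands. Under a substitution as above, the factors are replaced by the polar parts of their transforms. A holonomic germ is regular if and only if the module spanned by it and its derivatives has no nonzero factor.
\end{result}

For a holonomic germ $v$, let $T(v)$ be the finite set of numbers $|c|$, where $cx^{-\rho}$ is the leading term of a nonzero factor of this module. Then $T(v+w)\subset T(v)\cup T(w)$, and $v$ is regular exactly when $T(v)=\emptyset$.

\begin{result}
A nonzero real polynomial with at most four terms has at most three positive zeros, counted with multiplicity. If it has three, say $z_1,z_2,z_3$, then the nonzero coefficients of its quotient by $\prod(z-z_i)$ all have the same sign.
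\end{result}

The first assertion is Descartes' rule. In the second, the quotient is a constant multiple of a Schur polynomial in $z,z_1,z_2,z_3$, and Schur polynomials have nonnegative coefficients \cite[I.3 and I.5]{M}.

Now let $p_i,q_j$ be any positive real-analytic functions. Let $\FF_P$ be the field generated over $\CC$ by the $p_i$ and their derivatives, and define $\FF_Q$ likewise. A point $(s,t)$ is \emph{ordinary} if all $p_i'(s)$, $q_j'(t)$ are nonzero and the gradients of the $nm$ products $p_iq_j$ are pairwise independent there.

\begin{lemma}
Let measurable functions $f_{ij}$ satisfy \eqref{FR} near an ordinary point $(s_0,t_0)$. Then $f_{ij}$ is analytic near $p_i(s_0)q_j(t_0)$. The $g_r,h_r$ can be chosen analytic near $s_0,t_0$, with each $g_r$ satisfying a nonzero homogeneous linear differential equation over $\FF_P$. The functions $s\mapsto f_{ij}(p_i(s)q_j(t))$ also satisfy such equations, for all $t$ near $t_0$ outside a countable set.
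\end{lemma}

\begin{proof}
Write the left side as $K=\sum_{k=1}^df_k(u_k)$, where $d=nm$. We shrink the neighbourhood whenever necessary.

\emph{Step 1: boundedness.} If $N$ is minimal, each $g_r$ is a linear combination of sections $K(\cdot,t)$, and each $h_r$ of sections $K(s,\cdot)$. So they are measurable. Parametrize the level curves $u_1=z$, for $z$ near $u_1(s_0,t_0)$, by $s$ in a fixed interval. Along these curves the derivatives of $s,t,u_2,\ldots,u_d$ are bounded away from zero, uniformly in $z$. The sets where $|g_r|$, $|h_r|$ or $|f_k|$ exceeds $M$ have small measure when $M$ is large. Hence, for a suitable $M$, every one of the curves contains a point at which all $g_r$, $h_r$ and $f_k(u_k)$, $k\ge2$, have modulus at most $M$. Thus $f_1$ is locally bounded, and so is each $f_k$. Choosing $g_r,h_r$ from sections again, we make them bounded too.

\emph{Step 2: smoothness.} Rewrite $\sum g_r\otimes h_r\in L^\infty\otimes L^\infty$ with both families linearly independent in $L^\infty$. Then \eqref{FR} still holds when $s$ and $t$ avoid two null sets. Choose test functions $\psi_r$ dual to the $h_r$. Almost everywhere,
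\[
g_r(s)=\int K(s,t)\psi_r(t)\,dt .
\]
Taking $u_k(s,t)$ as the variable of integration in the $k$th term shows that the integral is smooth in $s$. So we may take all $g_r$, and similarly all $h_r$, smooth.

Next solve \eqref{FR} for $f_1(z)$ on the curve $u_1=z$, and integrate against a test function of $s$ with integral $1$. The two null sets contribute nothing, for every $z$. The same change of variable in the terms with $k\ge2$ shows that $f_1$ is smooth. So is each $f_k$, and \eqref{FR} now holds everywhere by continuity. We may assume that the $g_r$, and also the $h_r$, are linearly independent as germs.

\emph{Step 3: elimination.} Let $R$ be either the ring of convergent power series at $(s_0,t_0)$ or the field generated by $\FF_P$ and $\FF_Q$. In both cases $R$ is Noetherian and closed under differentiation. The $\partial_su_k$, the $\partial_tu_k$ and the Jacobians of pairs of the $u_k$ are units of $R$.

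Let $\mathcal D_l$ be the module of differential operators of order at most $l$ over $R$. Let $F_l$ be the free $R$-module on symbols $\epsilon_{ke}$ ($k\le d$, $0\le e\le l$), which stand for $f_k^{(e)}(u_k)$. Applying operators formally to $K$ gives compatible $R$-linear maps $\pi:\mathcal D_l\to F_l$. For an operator of order $l$ with principal symbol $\Sigma(\xi,\eta)$, the coefficient of $\epsilon_{kl}$ is $\Sigma(\nabla u_k)$. Put
\[
L_k=\xi\,\partial_tu_k-\eta\,\partial_su_k,\qquad C_l=F_l/\pi(\mathcal D_l).
\]
The symbols $\xi^{l-d+1}\prod_{j\ne k}L_j$ show that $C_{l-1}\to C_l$ is onto for $l\ge d$. Since $R$ is Noetherian, this map is bijective for all large $l$.

For such an $l$, take an operator with symbol $\xi^{l-d}\prod_kL_k$. Its image lies in $F_{l-1}$ and vanishes in $C_l$, hence in $C_{l-1}$. After subtracting an operator of lower order and dividing by a unit, we obtain
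\begin{equation}\label{el1}
\big(\partial_s^l+\text{terms of order less than $l$ in }\partial_s\big)K=0.
\end{equation}
Also, in the stable module $C_l$ the submodule generated by $\epsilon_{k0},\epsilon_{k1},\ldots$ is finitely generated. So there are $e$, coefficients $c_\nu\in R$ and an operator $\mathcal L_k$ over $R$ with
\begin{equation}\label{el2}
f_k^{(e)}(u_k)+\sum_{\nu<e}c_\nu f_k^{(\nu)}(u_k)=\mathcal L_kK.
\end{equation}

Choose $t_1,\ldots,t_N$ near $t_0$ with $\det(h_r(t_\nu))\ne0$. Insert $K=\sum g_rh_r$ in \eqref{el1} and put $t=t_\nu$. This expresses each $g_r^{(l)}$ linearly through the lower derivatives of $g_1,\ldots,g_N$. With the first choice of $R$ the coefficients are analytic, so the $g_r$ are analytic. By symmetry so are the $h_r$, and by \eqref{el2} so are the $f_k$. With the second choice, the coefficients in \eqref{el1} and \eqref{el2} specialize to elements of $\FF_P$ for all $t$ outside a countable set, which the $t_\nu$ can avoid. For such $t$, all derivatives of the $g_r$ and of the $f_k(u_k(\cdot,t))$ lie in a finite-dimensional space over $\FF_P$.
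\end{proof}

\begin{lemma}
Let $p_1,\ldots,p_n\in\KK$ be nonconstant and pairwise nonproportional. Let $q_1,\ldots,q_m$ be positive analytic functions on an interval $J$, with $1,\log q_j,\log q_l$ linearly independent for $j\ne l$. Suppose that $f_{ij}$ is a holonomic germ at $p_i(0)$ if $p_i(0)\in\{0,\infty\}$, and is holomorphic near $p_i(0)q_j(J)$ otherwise. Suppose that \eqref{FR} holds for small $s=x$ and all $t\in J$, with holonomic germs $g_r$ and analytic $h_r$. Then $f_{ij}$ is regular whenever $p_i(0)\in\{0,\infty\}$.
\end{lemma}

\begin{proof}
Put $\theta=z\,d/dz$ and $v_{ij}^{e}(x)=(\theta^ef_{ij})(p_i(x)q_j(t))$ for $e\in\NN$.

We first separate the indices $j$. By Result 1, for fixed $j$ all the sets $T(v_{ij}^e)$ lie in a set $T_j$ of numbers $Cq_j(t)^\rho$. Here $(C,\rho)$ runs over a finite set independent of $t$, with $C>0$ and $\rho\ne0$. Put $T_0=\bigcup_r T(g_r)$. By the assumption on the $q_j$, we can fix $t$ so that $T_0,T_1,\ldots,T_m$ are pairwise disjoint and all $q_j'(t)\ne0$.

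We claim that every $w_j^e=\sum_iv_{ij}^e$ is regular. Assume this for all superscripts less than $e$. Differentiating \eqref{FR} $e$ times in $t$ shows that $\sum_j(q_j'/q_j)^ew_j^e$ is a regular germ plus a linear combination of the $g_r$. Therefore
\[
T(w_j^e)\subset T_j\cap\bigcup_{0\le l\le m,\ l\ne j}T_l=\emptyset ,
\]
which proves the claim.

Now fix $j$; we separate the indices $i$. Regard $\mathbf v_i=(v_{ij}^e)_{e\ge0}$ as a sequence of holonomic germs modulo regular germs. The shift $\Theta$ of such sequences is $\KK$-linear and commutes with $\partial=d/dx$. With $\ell_i=p_i'/p_i$ we have
\[
\sum_i\mathbf v_i=0,\qquad \partial\mathbf v_i=\ell_i\Theta\mathbf v_i .
\]
Differentiating $k$ times gives $\sum_iW_{ki}\mathbf v_i=0$, where $W_{ki}\in\KK[\Theta]$ has leading term $\ell_i^k\Theta^k$. The determinant of $(W_{ki})_{0\le k<n,\,1\le i\le n}$ is nonzero, since its leading coefficient is the Vandermonde determinant of the distinct $\ell_i$. By Cramer's rule it annihilates each $\mathbf v_i$.

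So the annihilator of $\mathbf v_i$ in $\KK[\Theta]$ is a nonzero ideal. It is stable under differentiation of coefficients, because
\[
\partial(W\mathbf v_i)=(\partial W)\mathbf v_i+\ell_i\Theta W\mathbf v_i .
\]
Hence its monic generator $W_0$ has constant coefficients. If $p_i(0)\in\{0,\infty\}$, it follows that $W_0(\theta)f_{ij}$ is regular. Factoring $W_0$ and integrating, we see that $f_{ij}$ is regular.
\end{proof}

\section{The functional equation \eqref{FR}}

We begin with Gibbs curves.

\begin{theorem}
Let $P,Q$ be the Gibbs curves \eqref{Gibbs}, and let $I,J\subset\RR$ be nonempty open intervals. Suppose that measurable mappings $f_{ij}:(0,1)\to\CC$ satisfy \eqref{FR} on $I\times J$, with arbitrary $g_r,h_r$. Then each $f_{ij}$ agrees with an element of $\EE$ on the interior of $p_i(I)q_j(J)$. Conversely, any $f_{ij}\in\EE$ satisfy an equation of the form \eqref{FR}.
\end{theorem}

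\begin{proof}
The converse follows from the binomial formula.

\emph{Step 1: analyticity.} Let $z$ be interior to $p_i(I)q_j(J)$. The level set $p_iq_j=z$ separates $I\times J$, so it is uncountable. All $\log p_k$ and $\log q_l$ are strictly concave. Hence the level set contains an analytic arc on which no $p_k'$ or $q_l'$ vanishes. If another product $p_kq_l$ were constant on this arc, so would be $(a_i-a_k)s+(b_j-b_l)t$. The arc would then be a segment, contrary to the strict concavity of $\log(p_iq_j)$. Thus the arc contains an ordinary point, and $f_{ij}$ is analytic at $z$ by Lemma 1. It now suffices to identify the $f_{ij}$ near one ordinary point.

\emph{Step 2: continuation to a zero of $A$.} Choose an ordinary point $(s_0,t_0)$ with $t_0$ outside the exceptional set of Lemma 1. The functions $g_r(s)$ and $f_{ij}(p_i(s)q_j(t_0))$ satisfy linear differential equations whose coefficients are meromorphic in $\CC$. By Hadamard's factorization theorem, $A$ has a complex zero $s_*$, say of multiplicity $\mu$. Every $p_i$ has a pole of order $\mu$ there.

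Join a real point near $s_0$ to $s_*$ by a path which, before its end, avoids the singular points of these equations and the zeros of $A$ and of the $p_i'$. Continuation along the path turns each $g_r$ into a holonomic germ at $s_*$ and each $f_{ij}$ into a holonomic germ at $\infty$. Equation \eqref{FR} persists for real $t$ close to $t_0$. The functions $1,\log q_j,\log q_l$ are independent, since $b_j\ne b_l$ and $\log B$ is not affine. So Lemma 2 applies with $x=s-s_*$. It gives convergent expansions at infinity,
\begin{equation}\label{exp}
f_{ij}(z)=\sum_\alpha z^\alpha\,\Pi_{ij\alpha}(\log z).
\end{equation}
Here $\alpha$ runs over finitely many sets $\alpha_0-\NN$, and the $\Pi_{ij\alpha}$ are polynomials of bounded degree. It remains to show that these sums are finite; continuing back along the path then gives the theorem.

\emph{Step 3: the expansions terminate.} By \eqref{exp}, the left side of \eqref{FR} equals
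\[
\sum_{j,\alpha,l}q_j^\alpha(\log q_j)^l\,\phi_{j\alpha l}(x),\qquad
\phi_{j\alpha l}=\frac1{l!}\sum_ip_i^\alpha\,\Pi^{(l)}_{ij\alpha}(\log p_i).
\]
Each $\phi_{j\alpha l}$ is $x^{-\mu\alpha}$ times a polynomial in $\log x$ with holomorphic coefficients. So, for $\kappa\in\CC$, the coefficient of $x^\kappa(\log x)^0$ on the left side is
\[
C_\kappa(t)=\sumjm\psi_{j\kappa}\big(q_j(t)\big).
\]
The function $\psi_{j\kappa}$ involves only those finitely many exponents $\beta$ of the $f_{ij}$ for which $\kappa+\mu\beta\in\NN$. In particular $\psi_{j\kappa}\in\EE$, and $C_\kappa$ is analytic on $\RR$ with at most exponential growth.

Near $t_0$, each $C_\kappa$ lies in the span of the $h_r$, because its values satisfy every linear relation that holds for the values of all the $h_r$. So the $C_\kappa$ span a finite-dimensional space, and there is an $L$ independent of $\kappa$ with
\begin{equation}\label{growth}
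C_\kappa(t)=O(e^{L|t|})\qquad(t\to\pm\infty).
\end{equation}

We use descending induction on $j$. Assume that the sums \eqref{exp} are finite for all second indices $k>j$. After enlarging $L$, we have $\psi_{k\kappa}(q_k(t))=O(e^{L|t|})$ for all $k>j$ and all $\kappa$.

Suppose that $\Pi_{ij\alpha}\ne0$ for some $i$, where $\sigma=-\re\alpha>0$. Let $l=\max_i\deg\Pi_{ij\alpha}$. Then
\[
\phi_{j\alpha l}=A(s)^{-\alpha}\sum_ic_ie^{-\alpha a_is}
\]
with constants $c_i$ that are not all zero. By Vandermonde's determinant, the last sum vanishes at $s_*$ to some order $\nu\le n-1$. Take $\kappa=\nu-\mu\alpha$. Then the exponent $\alpha$ does occur in $\psi_{j\kappa}$. Moreover, every exponent $\beta$ in any $\psi_{k\kappa}$ has the same imaginary part as $\alpha$ and satisfies $\re\beta\ge-\sigma-n$. In particular $\psi_{j\kappa}$ has a single dominant term at $0$, so
\[
|\psi_{j\kappa}(z)|\ge cz^{-\sigma}\quad\text{for small }z>0,\text{ with }c>0.
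\]

If $j\ge2$, let $t\to+\infty$, so that $q_k(t)\sim e^{-b_kt}$ for all $k$. The terms of $C_\kappa$ with $k<j$ are $O(e^{(\sigma+n+1)b_{j-1}t})$. Hence \eqref{growth} gives
\[
\sigma b_j\le\max\{L,\ (\sigma+n+1)b_{j-1}\}.
\]
As $b_j>b_{j-1}$, this bounds $\sigma$. If $j=1$, let $t\to-\infty$. Then $q_1(t)\sim e^{-b_m|t|}/d'_m$, and we get $\sigma b_m\le L$. In either case only finitely many $\alpha$ occur.
\end{proof}

The same two lemmas apply to algebraic curves. Let $P:I\to\Gamma_n^0$ and $Q:J\to\Gamma_m^0$ have nonconstant, real-analytic, algebraic components. Let $X$ and $Y$ be the compact Riemann surfaces of the fields $\CC(s,p_1,\ldots,p_n)$ and $\CC(t,q_1,\ldots,q_m)$.

\begin{theorem}
Suppose that these algebraic curves satisfy the following conditions.
\begin{enumerate}
\item[(a)] For $j\ne l$, the functions $1,\log q_j,\log q_l$ are linearly independent.
\item[(b)] For $(i,j)\ne(k,l)$ and $c,c'\in\CC\setminus\{0\}$, the system $p_iq_j=c$, $p_kq_l=c'$ has finitely many solutions in $X\times Y$.
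\end{enumerate}
If measurable mappings $f_{ij}$ satisfy \eqref{FR} on $I\times J$, then each $f_{ij}$ agrees with an element of $\EE$ on the interior of $p_i(I)q_j(J)$.
\end{theorem}

\begin{proof}
By (b), no two of the products are constant on a common arc. As in Step 1 above, the $f_{ij}$ are therefore analytic on these interiors, and we may work near one ordinary point. By Lemma 1, the $f_{ij}$ and $g_r$ satisfy linear differential equations with algebraic coefficients, hence also equations with rational coefficients. Let $Z\subset\CC\setminus\{0\}$ be a finite set containing the nonzero finite singular points of the equations of all the $f_{ij}$. Let $X_0\subset X$ be a finite set containing the zeros, poles and critical points of the $p_i$ and the singular points of the equations of the $g_r$.

Fix $(i,j)$ and $c\in Z$. By (b), we can choose $t$ near the base point with the following property: whenever $\xi\in X$ and $p_i(\xi)q_j(t)=c$, we have $\xi\notin X_0$ and $p_k(\xi)q_l(t)\notin Z$ for all $(k,l)\ne(i,j)$. Let $X_1$ be the union of $X_0$ and the finite set where some $p_k(\xi)q_l(t)$ lies in $Z$.

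Consider a branch of $f_{ij}$ reached along a path that ends at $c$ and otherwise avoids $Z\cup\{0\}$. After a small deformation, the path lifts under $\xi\mapsto p_i(\xi)q_j(t)$ to a path in $X$ which avoids $X_1$ before its end. Continue \eqref{FR} along the lift. At the endpoint, all terms other than the one containing $f_{ij}$ are holomorphic, and $p_i$ is a local coordinate. So the branch is holomorphic at $c$. It follows that $f_{ij}(e^w)$ extends to an entire function of $w$.

The branches of $f_{ij}$ span a finite-dimensional space. The Jordan form of the monodromy therefore writes $f_{ij}$ as a finite sum of terms $z^\alpha(\log z)^l\phi_{\alpha l}(z)$, with the $\alpha$ distinct modulo $\ZZ$ and the $\phi_{\alpha l}$ holomorphic in $\CC\setminus\{0\}$. By (b), the $p_k$ are pairwise nonproportional. Lemma 2, applied at a zero and at a pole of $p_i$ on $X$, shows that $f_{ij}$ is regular at $0$ and at $\infty$. Hence the $\phi_{\alpha l}$ are Laurent polynomials.
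\end{proof}

Condition (b) cannot be omitted. For $\frac14<s<\frac13$ and $\frac12<t<\frac23$, put
\[
(p_1,p_2,p_3)=\tfrac1{10}\Big(s,\ 1-s,\ \frac s{1-s}\Big),\qquad
(q_1,q_2,q_3)=\tfrac1{10}\Big(\frac1t,\ \frac1{1-t},\ \frac{1-t}t\Big),
\]
and complete both triples to elements of $\Gamma_4^0$. Then (a) holds. The five-term relation for the Rogers dilogarithm $\mathrm L$, which is not in $\EE$, reads
\[
\mathrm L(100p_1q_1)+\mathrm L\Big(\frac1{100p_2q_2}\Big)-\mathrm L(100p_3q_3)=\mathrm L(s)-\mathrm L(t)+\frac{\pi^2}6 .
\]
This is an equation of the form \eqref{FR}.

\section{The functional equation \eqref{ker}}

From now on, $P$ and $Q$ are the Gibbs curves \eqref{Gibbs}. We write $S\varphi=\sum_id_i\varphi(p_i)$. The next theorem takes the place of the reduction to Cauchy's equation.

\begin{theorem}
Let $\varphi\in\EE$ satisfy \eqref{ker} on an open interval.
\begin{enumerate}
\item[(i)] Then $\varphi$ is a polynomial.
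\item[(ii)] Suppose also that $\varphi\ne0$, that $\varphi(0)=0$, and that the exponents of $\varphi$ lie in a set $\{l-1,l,k-1,k\}$. Then $P$ is binary and $\deg\varphi\le5$.
\end{enumerate}
\end{theorem}

\begin{proof}
By analyticity, \eqref{ker} holds for all real $s$.

(i) Continue \eqref{ker} around a zero of $A$, of multiplicity $\mu$. This shows that the kernel of $S$ in $\EE$ is stable under the substitution $\log z\mapsto\log z+2\pi\mathrm i\mu$. Passing to generalized eigenspaces, we may assume that $\varphi\ne0$ and that its exponents lie in one class modulo $\mu^{-1}\ZZ$.

Let $\psi(z)(\log z)^l$ be the part of $\varphi$ with the highest power of $\log z$, and let $cz^\beta$ be the dominant term of $\psi$ at $0$. As $s\to+\infty$,
\begin{equation}\label{asy}
\sum_{i\ge2}d_ia_i^l\,\psi(p_i)=c\sum_{i\ge2}d_ia_i^l\,e^{-\beta a_is}\big(1+o(1)\big).
\end{equation}
This is not identically zero: the numbers $\beta a_i$ are distinct if $\beta\ne0$, and the limit is nonzero if $\beta=0$. For large $s$, the function $S\varphi$ has a unique expansion as a polynomial in $s$ whose coefficients are series of exponentials. If $l\ge1$, the coefficient of $(-s)^l$ is \eqref{asy}. So $l=0$, $\psi=\varphi$, and \eqref{asy} equals $-\varphi(p_1)$.

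Since $\varphi$ is analytic at $1$ and $1-p_1\sim d_2e^{-a_2s}$, we have $\varphi(p_1)\sim Ce^{-\nu a_2s}$ with $C\ne0$ and $\nu\in\NN$. On the other hand, \eqref{asy} is unbounded if $\re\beta<0$, has no limit if $\re\beta=0\ne\beta$, and is asymptotic to $cd_2e^{-\beta a_2s}$ if $\re\beta>0$. Hence $\beta\in\NN$, and all exponents of $\varphi$ are nonnegative rationals.

Let $M$ be their least common denominator, and suppose that a prime $\ell$ divides $M$. The group $\Lambda=\sum\ZZ a_i$ is free and nonzero, so some $a_i$ lies outside $\ell\Lambda$. The expansion of $p_i^{k/M}$ begins with $e^{-ka_is/M}$ and involves only terms $e^{-\gamma s}$ with $\gamma\in ka_i/M+\Lambda$. These $\gamma$ lie outside $(\ell/M)\Lambda$ exactly when $\ell\nmid k$ and $a_i\notin\ell\Lambda$. Take the smallest exponent $k/M$ of $\varphi$ with $\ell\nmid k$, and the smallest $a_i\notin\ell\Lambda$. Then the term $e^{-ka_is/M}$ arises exactly once in $S\varphi$, which is impossible. So $M=1$.

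(ii) Taking real and imaginary parts, we may assume that $\varphi$ is real. Let $\nu\ge1$ be its lowest exponent, and now let $k$ denote its degree. The exponents then lie in $\{\nu,\nu+1,k-1,k\}$.

As $s\to+\infty$, put $\varepsilon=1-p_1=\sum_{i\ge2}d_ip_i$. Then $\sum_{i\ge2}d_ip_i^2\sim\varepsilon^2/d_2$. Taylor's formula in \eqref{ker} shows that $\varphi$ vanishes at $1$ to order at least $\nu$, and that
\begin{equation}\label{low}
\varphi'(1)=\varphi'(0),\qquad\varphi''(1)=-\varphi''(0)/d_2 .
\end{equation}
Letting $s\to-\infty$ gives, in the same way, $\varphi(1/d_n)=0$ and $\varphi'(1/d_n)=\varphi'(0)$. At $s=0$ all $p_i$ equal $z_0=1/D$, and expansion to second order gives
\begin{equation}\label{high}
\varphi(z_0)=\varphi''(z_0)=0 .
\end{equation}

Suppose that $d_n\ne1$. By Result 2, the numbers $z_0$, $1$, $1/d_n$ are then all the positive zeros of $\varphi$, and they are simple. The last two are consecutive, yet $\varphi'$ takes the same value at both, which is impossible. So $d_n=1$. Hence $z_0\le\frac12$, with equality only if $P$ is binary. Result 2 also gives $\nu\le2$.

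\emph{Case 1: $\nu=2$.} By Result 2, $\varphi=z^2(1-z)^2(z-z_0)\rho(z)$, where the coefficients of $\rho$ have one sign. The condition $\varphi''(z_0)=0$ becomes
\[
\Big(\frac2{z_0}-\frac2{1-z_0}\Big)+\frac{\rho'(z_0)}{\rho(z_0)}=0 .
\]
Both summands are nonnegative. So $z_0=\frac12$, $\rho$ is constant, and $k=5$.

\emph{Case 2: $\nu=1$.} Here $\varphi''\ne0$, and $\int_0^1\varphi''=0$ by \eqref{low}. If $k\le3$, then $\varphi''$ vanishes only at $\frac12$, and we are done. Otherwise put $j=k-3\ge1$ and $u=1/d_2$. The exponents of $\varphi''$ lie in $\{0,j,j+1\}$, and \eqref{low} forces $\varphi''$ to be a multiple of $1-R_u$, where
\[
R_u(z)=z^j\big[(j+1)(j+1-u)-(j+2)(j-u)z\big].
\]
Thus $R_u(z_0)=1$, by \eqref{high}. For $0<z\le\frac12$, the value $R_u(z)$ is strictly decreasing in $u$, while $R_0$ and $R_1$ are strictly increasing in $z$. Moreover,
\[
R_0\big(\tfrac13\big)=\frac{2j^2+4j+3}{3^{j+1}}\le1,\qquad
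R_1\big(\tfrac12\big)=\frac{j^2+j+2}{2^{j+1}}\le1,
\]
and the second inequality is strict for $j\ge3$. As $u>0$, the first one gives $z_0>\frac13$, that is, $D<3$. Since $d_1=d_n=1$, this implies $d_2\le1$, so $u\ge1$. Therefore
\[
1=R_u(z_0)\le R_1(z_0)\le R_1\big(\tfrac12\big)\le1 ,
\]
which yields $z_0=\frac12$ and $j\le2$.
\end{proof}

\section{The functional equation \eqref{GH}}

To describe the solutions we need the polynomials
\[
\pi_3(z)=\tfrac16z(1-z)(1-2z),\qquad \pi_5(z)=\tfrac15\pi_3(z)(1-3z)(2-3z).
\]

\begin{theorem}
Let $P,Q$ be the Gibbs curves \eqref{Gibbs}, let $\lambda\in\RR$, and let $h:(0,1)\to\RR$ be measurable. There are real functions $G,H$ satisfying \eqref{GH} for all $s,t>0$ if and only if $h$ has the following form, with real constants.

If $\lambda\ne0$, the function $f(z)=z+\lambda h(z)$ is either
\begin{equation}\label{pow}
f(z)=cz^\alpha+\delta(DD'z-1)
\end{equation}
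or, when both curves are binary,
\begin{equation}\label{exc}
f(z)=c\big[(a+b)(az^{k-1}+bz^k)-ab\,\pi_k(z)\big]+\delta(4z-1),\qquad k\in\{3,5\}.
\end{equation}

If $\lambda=0$, then
\begin{equation}\label{add}
h(z)=cz\log z+c'\log z+a+bz+\delta(4z^3-9z^2),
\end{equation}
where $\delta=0$ unless both curves are binary.
\end{theorem}

\begin{proof}
Put
\[
U_\alpha(s)=\sum_id_ip_i^\alpha=\frac{A(\alpha s)}{A(s)^\alpha},\qquad
V_\alpha(t)=\sum_jd'_jq_j^\alpha=\frac{B(\alpha t)}{B(t)^\alpha}.
\]
Then $K_{z^\alpha}=U_\alpha V_\alpha$ and $K_{DD'z-1}=0$. For $\lambda\ne0$, equation \eqref{GH} says exactly that
\begin{equation}\label{one}
K_f(s,t)=G_1(s)H_1(t),
\end{equation}
where $G_1=1+\lambda G$ and $H_1=1+\lambda H$.

On a binary curve, $U_k$ is a polynomial of degree $\lfloor k/2\rfloor$ in $w=p_1p_2$, and
\[
U_2=1-2w,\quad U_3=1-3w,\quad U_4=1-4w+2w^2,\quad U_5=1-5w+5w^2 .
\]
We have $6\pi_3=z-3z^2+2z^3$ and $30\pi_5=2z-15z^2+40z^3-45z^4+18z^5$. Comparing coefficients gives, for two binary curves and $k=3,5$,
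\[
K_{\pi_k}=(U_{k-1}-U_k)(V_{k-1}-V_k).
\]
Hence the function \eqref{exc} satisfies
\begin{equation}\label{excK}
K_f=c\,(aU_{k-1}+bU_k)(aV_{k-1}+bV_k).
\end{equation}
For two binary curves we also have $K_{4z^3-9z^2}=-5+6p_1p_2+6q_1q_2$. So all the listed functions are solutions.

Conversely, let \eqref{GH} hold. For $s,t>0$, the ranges of $p_1q_1$ and $p_1q_m$ are $(1/(DD'),1)$ and $(0,1/D')$. These intervals overlap, so Theorem 1, applied to $f_{ij}=d_id_j'h$, gives $h\in\EE$ on $(0,1)$. We shall use two observations.

(A) Let $\phi\in\EE$, and let $z^\alpha(\log z)^l$ occur in $\phi$ with $l$ maximal for this $\alpha$. Its coefficient in $\sum_jd_j'\phi(q_j(t)z)$ is a nonzero constant times $V_\alpha(t)$. Suppose that this term is not a polynomial. By Theorem 3(i), if a finite sum $\sum_\nu\gamma_\nu K_\phi(s,t_\nu)$ is constant in $s$, then $\sum_\nu\gamma_\nu V_\alpha(t_\nu)=0$.

(B) The zeros of $B$ have multiplicity less than $m$. Let $t_*$ be one of maximal multiplicity $\mu$. For an integer $k\ge1$, the order $\omega_k$ of the pole of $V_k$ at $t_*$ satisfies $(k-1)\mu\le\omega_k\le k\mu$. Let $\phi$ be a polynomial of degree $k$ with $\phi(0)=0$. Then the coefficient of $(t-t_*)^{-\omega_k}$ in $K_\phi$ is
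\[
\beta U_k+\beta'U_{k-1},\qquad\text{with }\beta\ne0,\text{ and }\beta'=0\text{ if }k=1 .
\]
This is not zero. Indeed, $U_1,U_2,\ldots$ are pairwise nonproportional, because $U_k(+\infty)=1$ and $U_k(0)=D^{1-k}$.

No $V_\alpha$ vanishes identically, so (A) and (B) show that, for $\phi\in\EE$,
\begin{equation}\label{null}
K_\phi=0\quad\text{only if $\phi$ is a multiple of }DD'z-1 .
\end{equation}

\emph{Case 1: $\lambda\ne0$ and $f$ is not a polynomial.} Apply (A) to $f$. By \eqref{one}, the values of $V_\alpha$ satisfy all linear relations among the values of $H_1$. So $H_1$ is proportional to $V_\alpha$, and by symmetry $G_1$ is proportional to $U_\alpha$. Now \eqref{null} gives \eqref{pow}. The constants are real because $f$ is real.

\emph{Case 2: $\lambda\ne0$ and $f$ is a polynomial.} Subtracting a multiple of $DD'z-1$, we may assume that $f(0)=0$. If $f$ has at most one term, we have \eqref{pow}. Otherwise let $k$ be its degree. By (B), $G_1$ lies in the span of $U_k$ and $U_{k-1}$. If $k$ and $k-1$ were the only exponents of $f$, then $K_f$ would have rank two, contrary to \eqref{one}. So the part $f_0$ of $f$ with exponents at most $k-2$ is nonzero, say of degree $l$.

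By \eqref{one}, all sections $K_{f_0}(\cdot,t)$ lie in the span of $U_k$ and $U_{k-1}$. Applying (B) to $f_0$, we get
\[
0\ne\beta U_l+\beta'U_{l-1}=\gamma U_k+\gamma'U_{k-1}.
\]
This is a relation of the kind considered in Theorem 3(ii), of degree at least $k-1$. Hence $P$ is binary and $k\le6$. By symmetry, $Q$ is binary.

If $k$ were even, the coefficients of the highest powers of $q_1q_2$ and of $p_1p_2$ in \eqref{one} would show that $K_f$ is a multiple of $U_kV_k$. Then $f$ would have one term, by \eqref{null}. So $k\in\{3,5\}$. As $K_f$ is real and symmetric in $p_1p_2$ and $q_1q_2$, it has the form \eqref{excK} with real constants. Now \eqref{null} gives \eqref{exc}.

\emph{Case 3: $\lambda=0$.} Write $h=\sum_\alpha z^\alpha\Pi_\alpha(\log z)$. The coefficient of $z^\alpha(\log z)^l/l!$ in $\sum_jd_j'h(q_jz)$ is
\[
\sum_jd_j'\,q_j^\alpha\,\Pi_\alpha^{(l)}(\log q_j).
\]
The differences $K_h(s,t)-K_h(s,t')$ do not depend on $s$. So, by Theorem 3(i), this coefficient is constant in $t$ whenever $\alpha\notin\NN$ or $l\ge1$. Theorem 3(i), now applied to $Q$, shows that $z^\alpha\Pi_\alpha^{(l)}(\log z)$ is then a polynomial. Hence only $\alpha\in\NN$ occur, and $\deg\Pi_\alpha\le1$. If the degree is $1$, then $V_\alpha$ is constant, so $\alpha\in\{0,1\}$.

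After subtracting $cz\log z+c'\log z+a$, we are left with a polynomial solution without constant term. Suppose that its degree is $k\ge2$. Since $\partial_sK_h$ does not depend on $t$ and $\omega_k>0$, observation (B) shows that some $\beta U_k+\beta'U_{k-1}$ with $\beta\ne0$ is constant, that is, a multiple of $U_1$. By Theorem 3(ii) and symmetry, both curves are binary and $k\le5$. The formulas for $U_2,\ldots,U_5$ leave only $k=3$. For $c_1z+c_2z^2+c_3z^3$, the coefficient of $p_1p_2q_1q_2$ in $K_h$ is $4c_2+9c_3$, and it must vanish. This gives \eqref{add}.
\end{proof}

\section{The functional equation \eqref{main}}

It remains to require that $G$ be the entropy of the first factor.

\begin{theorem}
Let $P,Q$ be the Gibbs curves \eqref{Gibbs}, let $\lambda\in\RR$, and let $h:(0,1)\to\RR$ be measurable. There are mappings $k_j:(0,1)\to\RR$ satisfying \eqref{main} for all $s,t>0$ if and only if either $\lambda=0$ and $h$ is given by \eqref{add} with $c'=0$, or $\lambda\ne0$ and $f(z)=z+\lambda h(z)$ has one of the forms
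\begin{align}
f(z)&=a+bz,\qquad Da+b\ne0,\label{f1}\\
f(z)&=cz^\alpha,\label{f2}\\
f(z)&=c\big[(1-\tau)z^{k-1}+\tau z^k-\tau(1-\tau)\pi_k(z)\big],\qquad k\in\{3,5\}.\label{f3}
\end{align}
All constants are real. The form \eqref{f3}, and $\delta\neq0$ in \eqref{add}, are allowed only when both curves are binary.

Suppose in addition that all $k_j=h$, that $\sum_id_ih(p_i)$ is not constant, and that the curves are not both binary. Then
\[
h(z)=\frac{z^\alpha-z}{\lambda}\quad(\lambda\ne0),\qquad
h(z)=cz\log z+a\big[1+(DD'-D-D')z\big]\quad(\lambda=0).
\]
\end{theorem}

\begin{proof}
Since $q_1$ is strictly increasing, $\sum_jd_j'k_j(q_j)$ can be any function of $t$.

Let $\lambda=0$. The condition is that $K_h-Sh$ be independent of $s$. Every term of \eqref{add} has this property except $c'\log z$. That term contributes $c'(D'-1)\sum_id_i\log p_i$, which is constant only if $c'=0$.

Let $\lambda\ne0$. The condition is that $K_f=Sf\cdot H_1(t)$ for some $H_1$. For $f=a+bz$ it reads $DD'a+b=(Da+b)H_1$, which gives \eqref{f1} or $f=0$. Now let $f$ be a function \eqref{pow} or \eqref{exc} which is not affine. By \eqref{null}, $K_f$ is not constant. So its first factor, $W=U_\alpha$ or $W=aU_{k-1}+bU_k$, is not constant either. On a binary curve $S\pi_k=0$, and hence
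\[
Sf=c_1W+\delta D(D'-1),
\]
where $c_1=c$ or $c_1=c(a+b)$ respectively. The condition holds exactly when $Sf$ is a nonzero multiple of $W$, that is, when $\delta=0$ and $c_1\ne0$. This gives \eqref{f2}, or \eqref{f3} after scaling $a+b$ to $1$.

Finally, let all $k_j=h$. For a nonconstant entropy, substituting \eqref{f2} or \eqref{f3} in \eqref{main} gives $c=1$. Substituting $cz\log z+a+bz$ gives $b=(DD'-D-D')a$.
\end{proof}

When all weights equal $1$, these substitutions use no property of the curves other than $\sum p_i=\sum q_j=1$. The same is true for the affine solutions and for the cubic term of \eqref{add}. So every measurable solution of \eqref{BN} on the two curves, for $s,t>0$, is a solution on $\Gamma_n^0\times\Gamma_m^0$, as stated in the introduction.

\end{document}
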